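\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\par\noindent\textit{Proof:}}{\hfill$\square$\par\medskip}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\title{\LARGE\bf Static fixed-length quantizers for MIMO LQG control:\\
the price of a sensor without memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time multiple-input multiple-output (MIMO) linear-quadratic-Gaussian (LQG) control of a fully observed plant with full-rank noise when the sensor is \emph{static}: at every timestep it applies one fixed finite-valued function to the current state. Only the controller has memory. For an $m$-dimensional problem with an explicitly defined condition number $\kappa$, we show that a static sensor meets the cost constraint with fixed-length codewords that exceed the directed information lower bound by $O(m\log(1+\sqrt{\ln(m\kappa)/m}))$ bits. For even $m$ and $\kappa$ above a fixed power of $m$, this order is optimal in the worst case over plants, even among memoryless sensors that use a clock, shared randomness and variable-length codes. We also show that a static sensor can stabilize a stabilizable, strictly unstable plant with exactly as few symbols as an adaptive one.
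\end{abstract}

\section{Introduction}
This work concerns LQG control in which a sensor reports to a remote controller over a noiseless digital link. We ask how many bits per timestep a given control cost requires when the sensor stores nothing and never changes its behavior.

The question comes from the time-invariant (TI) architecture of Cuvelier, Tanaka and Heath \cite{source}. For an $m$-dimensional plant, they come within about $2+1.26m$ bits of the directed information lower bound $\mathcal{R}(\gamma)$ using the same prefix code at all times, so that other users of the medium can tell where each message ends. Their sensor still runs a copy of the controller's Kalman filter, shares a dither sequence with it, and emits codewords of unbounded length. They leave open TI achievability without dither and with better quantizers. The strongest form of time invariance would remove all of this machinery. The sensor would be a fixed finite partition of the state space, and it would report the current cell with a fixed number of bits. We call such a sensor \emph{static}.

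Quantizers of this kind are commonly said to be unable even to stabilize an unstable plant under Gaussian noise \cite{jsait,KH,KPRS}. We show that they suffice when the controller has memory, and we determine the order of their worst-case overhead. Throughout, the plant is fully observed and the noise has full rank. Let $\kappa$ be a condition number of the problem, as defined in Section~\ref{sec:model}, and let
\begin{equation}\label{eq:G}
G(m,\kappa)=m\log_2\Big(1+\sqrt{\ln(m\kappa)/m}\Big).
\end{equation}
\begin{itemize}
\item A static sensor and a deterministic TI controller attain cost $\gamma$ with $\mathcal{R}(\gamma)+O(G(m,\kappa))$ bits in every timestep (Theorem~\ref{thm:ach}). The overhead is $o(m)$ if $\ln\kappa=o(m)$, and it is $O(\sqrt{m\log m})$ if $\kappa$ is polynomial in $m$.
\item For even $m$ and $\kappa$ above a fixed power of $m$, some plant forces an overhead of order $G(m,\kappa)$ on every sensor without memory. A clock, shared randomness and variable-length coding do not help (Theorem~\ref{thm:conv}).
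\item For a stabilizable plant with an eigenvalue outside the unit circle, a static sensor with $M$ symbols can keep all moments of the state bounded if and only if $M$ exceeds the product of the moduli of the unstable eigenvalues (Theorem~\ref{thm:stab}).
\end{itemize}
Both constructions store the memory of an adaptive quantizer in the plant. The partition contains copies of one quantizer at every scale, and the controller selects a scale by steering the state to the place where that copy lies.

\subsection{Related Work}
Silva, Derpich and {\O}stergaard \cite{silva} related the bitrate of prefix-free feedback to directed information. The lower bound was cast as a log-det program for MIMO plants in \cite{SDP}, and it holds under shared randomness \cite{lb}. Dithered quantization achieves it up to a term linear in the dimension, with time-varying codes \cite{tanakaISIT} or TI codes \cite{source,jsait}. Kostina and Hassibi \cite{KH} obtained a gap of $O(\log m)$ without dither at high resolution. Atay, Chandrasekaran and Kostina \cite{atay} recently obtained a gap logarithmic in the rate for general finite-horizon problems. All of these schemes use variable-length codes and sensors with memory. Theorem~\ref{thm:conv} shows that a logarithmic gap is not possible in general without that memory.

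Fixed-length schemes for unbounded noise rely on zooming quantizers \cite{BL,NE,yuksel}. The exact alphabet size for adaptive stabilization was found by Kostina, Peres, Ranade and Sellke \cite{KPRS}, whose periodic magnitude test we adapt in Section~\ref{sec:stab}. Keeler and Y\"uksel \cite{KY} give an adaptive fixed-length scheme whose cost approaches the unconstrained optimum at high rate. Whether adaptive fixed-length coding can approach the rate-cost lower bound is posed as an open question in \cite{KH}. Corollary~\ref{cor:lim} answers it to first order at high rate, without adaptation. The impossibility statement mentioned above is attributed to \cite{NE}. The obstruction is real when the control inputs are bounded, as they are if the controller is static too. Our controllers use unbounded inputs.

Several ingredients are borrowed. Delchamps \cite{delchamps} showed that a controller with memory can extract more from a fixed quantizer than a memoryless one. Sahai and Mitter \cite{SM} let the controller signal to the sensor through the plant, and they used nearly memoryless, time-varying randomized sensors under bounded disturbances. Using a prediction that only the decoder knows is Wyner--Ziv coding \cite{WZ}, as in modulo converters \cite{modadc}. Our one-step code uses the Poisson representation of \cite{LE} (see also \cite{LA}) and Newman's reduction of shared randomness \cite{newman}. Reading a random seed from the fine digits of the state is a form of purification \cite{DWW}. Redundancies of square-root order are familiar from Slepian--Wolf coding \cite{he}. To our knowledge, the three closed-loop results above are new.

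\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_S^2=x^\tp Sx$, and $\ball$ for the closed unit ball. Let $[M]=\{0,\dots,M-1\}$, $k^+=\max(k,0)$ and $x^t=(x_0,\dots,x_t)$. Entropy $\mathsf{H}$ and differential entropy $\mathsf{h}$ are in nats, and TV means total variation distance. Constants in $O(\cdot)$ are absolute unless stated otherwise. For $\xi\sim\mathcal{N}(0,I_m)$ and $t>0$, we have \cite[Lemma 1]{LM}
\begin{equation}\label{eq:LM}
\PP[\|\xi\|^2>m+2\sqrt{mt}+2t]\le e^{-t},\qquad \PP[\|\xi\|^2<m-2\sqrt{mt}]\le e^{-t},
\end{equation}
and hence $\PP[\|\xi\|>\sqrt m+t]\le e^{-t^2/2}$. We also use $\vol(r\ball)\le(2\pi er^2/m)^{m/2}$, and the fact that $\mathcal{N}(\mu,\Sigma)$ and $\mathcal{N}(\mu',\Sigma)$ are within $\frac12\|\mu-\mu'\|_{\Sigma^{-1}}$ in TV.

\section{System Model and Problem Formulation}\label{sec:model}
The plant is $x_{t+1}=Ax_t+Bu_t+w_t$ with $x_t\in\R^m$. The $w_t\sim\mathcal{N}(0,W)$ are IID with $W\succ0$, and they are independent of $x_0\sim\mathcal{N}(0,X_0)$. The control cost is
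\[
J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\big[\|x_{t+1}\|_Q^2+\|u_t\|_\Phi^2\big],
\]
where $Q\succeq0$, $\Phi\succ0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

A \emph{static sensor} is a Borel map $f:\R^m\to[M]$. It sends $a_t=f(x_t)$ using $\lceil\log_2M\rceil$ bits, so it satisfies the TI prefix constraint of \cite{source}. A \emph{deterministic TI controller} computes $u_t$ and its next internal state as fixed functions of $a_t$ and its current internal state.

The converse covers a larger class. A \emph{memoryless sensor} sends a binary string $a_t=f_t(x_t,\mathsf r)$. Here $\mathsf r$ is shared randomness in a standard Borel space, independent of $x_0$ and $\{w_t\}$, and the range of each $f_t(\cdot,r)$ is prefix-free. The input $u_t$ may be any measurable function of $(t,a^t,\mathsf r)$. The bitrate is the limit superior of the time-averaged expected length of $a_t$.

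Let $S$ be the stabilizing solution of $S=A^\tp SA+Q-\Theta$, where
\[
\Psi=B^\tp SB+\Phi,\qquad K=-\Psi^{-1}B^\tp SA,\qquad \Theta=K^\tp\Psi K.
\]
Then $F=A+BK$ is stable and $S\succeq Q$. Completing the square shows that the expected cost at time $t$ equals
$\Tr(WS)+\E\|u_t-Kx_t\|_\Psi^2+\E\|x_t\|_{S-Q}^2-\E\|x_{t+1}\|_{S-Q}^2$. Thus any policy with finite second moments has
\begin{equation}\label{eq:square}
J\le\Tr(WS)+\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\E\|u_t-Kx_t\|_\Psi^2 .
\end{equation}
We assume $\Theta\ne0$, since otherwise no feedback is needed. Fix $\gamma>\Tr(WS)$. Every prefix-free scheme with $J\le\gamma$, with or without memory, has bitrate at least
\begin{equation}\label{eq:R}
\mathcal{R}(\gamma)=\min\Big\{\tfrac12\log_2\tfrac{\det(APA^\tp+W)}{\det P}\ :\ 0\prec P\preceq APA^\tp+W,\ \ \Tr(\Theta P)+\Tr(WS)\le\gamma\Big\}.
\end{equation}
This is the convex program of \cite{SDP} with its auxiliary variable eliminated; see \cite[Theorem III.1]{jsait}. Its feasible set is bounded, because $A=F-BK$ with $F$ stable and $KPK^\tp$ bounded. The objective diverges as $\det P\to0$, so a minimizer $\hat P$ exists. Let $\hat P_+=A\hat PA^\tp+W$.

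For $\kappa\ge2$, we call the problem \emph{$\kappa$-conditioned} if some minimizer satisfies
\begin{itemize}
\item[(K1)] $\hat P_+\preceq\kappa\hat P$;
\item[(K2)] $H:=\sum_{i\ge0}(F^\tp)^i\hat P_+^{-1}F^i\preceq\kappa\hat P_+^{-1}$;
\item[(K3)] some input $u_*$ has $\|Bu_*\|_{\hat P_+^{-1}}=1$ and $\|u_*\|_\Psi^2\le\kappa\,\Tr(\Theta\hat P)$.
\end{itemize}
These conditions bound the signal-to-noise ratio of the optimal test channel, the transients of the optimal regulator, and the cost of moving the state in one direction. They do not depend on the state coordinates or on the units of cost. Every problem satisfying our assumptions is $\kappa$-conditioned for some finite $\kappa$.

\section{Achievability Architecture}\label{sec:arch}
In Sections~\ref{sec:arch}--\ref{sec:code} we choose coordinates and units so that $\hat P_+=I$ and $\Tr(\Theta\hat P)=1$. Then $2^{\mathcal{R}(\gamma)}=(\det\hat P)^{-1/2}$ and $F^\tp HF=H-I$, and
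\begin{equation}\label{eq:norm}
\begin{gathered}
\hat P\preceq I,\quad W\preceq I,\quad \|A\hat P^{1/2}\|\le1,\quad \|A\|\le\sqrt\kappa,\quad \Theta\preceq\kappa I,\\
I\preceq H\preceq\kappa I,\qquad \|Fx\|_H\le e^{-1/(2\kappa)}\|x\|_H .
\end{gathered}
\end{equation}
Table~\ref{tab} lists the parameters. The absolute constant $c_0$ is large, and we use $m,\kappa\le\theta/c_0$ to absorb numerical factors into powers of $\theta$. Let $\rnd{x}$ denote elementwise rounding to $\zeta\mathbb{Z}^m$, and let $\mathcal{G}=\zeta\mathbb{Z}^m\cap3\theta^3\ball$.

\begin{table}[h]
\centering
\caption{Parameters of the architecture}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}\hline
Variable & Description\\ \hline\hline
$\theta=\lceil c_0m\kappa\rceil$ & Size parameter\\ \hline
$\epsilon=\theta^{-130}$, $\eta=\epsilon^2$, $\zeta=\eta^3$, $\ell=\ln(1/\eta)$ & Error levels and grid width\\ \hline
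$\beta=e^{1/m}$ & Base of the sensor's exponent\\ \hline
$q=\lceil8\kappa\rceil$, $\alpha=1/(mq)\ge1/\theta$ & Controller levels per exponent, zoom-in speed\\ \hline
$p=\lceil5m\ln\theta\rceil$, $\Omega=\beta^p\in[\theta^5,e\theta^5]$ & Period of the header\\ \hline
$T_0=\theta^{52}$ & Timeout\\ \hline
\end{tabular}
\end{table}

The sensor is a floating-point quantizer. It sends the exponent of the state modulo $p$, a short seed, and a bin index for the mantissa. The controller decodes the bin index against its own prediction to get a correction $\delta$. The following lemma, proved in Section~\ref{sec:code}, supplies the mantissa code. In it, $z$ stands for the prediction error, and $\varphi(z)$ measures the risk of a present or future decoding failure.

\begin{lemma}\label{lem:code}
There are integers $N,M_0$ with $\log_2(NM_0)\le\mathcal{R}(\gamma)+O(G(m,\kappa))$, maps $\enc_\sigma:\mathcal{G}\to[M_0]$ and $\dec_\sigma:[M_0]\times\mathcal{G}\to\theta\ball$ for $\sigma\in[N]$, a lower semicontinuous $\varphi:\R^m\to[0,1]$, and a matrix $0\preceq\Lambda\preceq\theta I$ with the following properties.

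1) $\varphi(z)\le\epsilon$ if $\|z\|\le1$, and $\varphi(z)=1$ if $\|z\|\ge\theta/2$.

2) With $w\sim\mathcal{N}(0,W)$, define
\begin{align*}
\bar\varphi(z)&=\sup_{0\le s\le\beta,\ 0\le s'\le1}\E\varphi(sAz+s'w), &
\Delta_1(z,\delta)&=\bar\varphi(z-\delta)-\varphi(z),\\
\mathcal{C}(z)&=\|z\|_\Theta^2+\E\|Az+w\|_\Lambda^2, &
\Delta_2(z,\delta)&=\mathcal{C}(z-\delta)-\|z\|_\Lambda^2-\theta^4\varphi(z).
\end{align*}
Let $y,\hat y\in\mathcal{G}$ with $\|y-\hat y\|\le\theta$. Put $\delta_\sigma=\dec_\sigma(\enc_\sigma(y),\hat y)$ and $\mathcal{Z}=y-\hat y+[-\zeta,\zeta]^m$. Then
\begin{equation}\label{eq:code}
\frac1N\sum_\sigma\sup_{z\in\mathcal{Z}}\Delta_1(z,\delta_\sigma)\le\epsilon,\qquad
\frac1N\sum_\sigma\sup_{z\in\mathcal{Z}}\Delta_2(z,\delta_\sigma)\le1-\frac1\theta .
\end{equation}
\end{lemma}

For any $0\preceq\Lambda\preceq\theta I$ we have $\mathcal{C}(z)\le2\kappa\theta\|z\|^2+m\theta$. Hence, if $\|z\|\le\theta+1$ and $\|\delta\|\le\theta$,
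\begin{equation}\label{eq:range}
0\le\mathcal{C}(z-\delta)\le\theta^4,\qquad |\Delta_1|\le1,\qquad -2\theta^4\le\Delta_2\le\theta^4 .
\end{equation}

\emph{Sensor.} Define the exponent and the seed of $x$ by
\[
n(x)=\min\{n\in\mathbb{Z}_{\ge0}:\|x\|_H\le\theta^3e^{\alpha/2}\beta^n\},\qquad
\sigma(x)=\lfloor[x]_1/\varsigma\rfloor\bmod N .
\]
Here $[x]_1$ is the first coordinate, and $\varsigma>0$ is a small width that does not affect the bit count. Define the header by $\hd(0)=0$ and $\hd(n)=1+(n\bmod p)$ for $n\ge1$. The sensor is
\begin{equation}\label{eq:f}
f(x)=\Big(\hd(n(x)),\ \sigma(x),\ \enc_{\sigma(x)}\big(\rnd{x/\beta^{n(x)}}\big)\Big).
\end{equation}

\emph{Controller.} The internal state is an integer level $k\ge-T_0$ and a prediction $\hat x$, both initially zero. Let
\[
n_k=\lceil k^+/q\rceil,\qquad L_k=\beta^{n_k},\qquad \rho_k=\theta^3e^{\alpha k^+},
\]
so that $\rho_k\le\theta^3L_k\le e\rho_k$. On receiving $(h,\sigma,b)$, the controller takes one of two kinds of step.
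\begin{itemize}
\item \emph{Reset step,} if $k=-T_0$ or $h\ne\hd(n_k)$. Set $\delta=0$ and $k'=k^++2pq$.
\item \emph{Decoding step,} otherwise. Set $\delta=\dec_\sigma(b,\rnd{\hat x/L_k})$ and $k'=k-1$.
\end{itemize}
It then computes
\[
\tilde x=\hat x+L_k\delta,\qquad u=K\tilde x+su_*,\qquad \hat x'=A\tilde x+Bu=F\tilde x+sBu_*,
\]
applies $u$, and moves to $(k',\hat x')$. If $k'\le0$ it uses $s=0$. If $k'\ge1$ it uses the least $s\ge0$ for which $\|\hat x'\|_H=\rho_{k'}$. At positive levels, therefore, the norm of the state tells the sensor which scale to use. At the remaining levels the control is certainty equivalent and $k$ only counts down to a timeout.

\begin{lemma}\label{lem:sync}
The controller is well defined. It always has $s\le2\rho_{k'}$ and $\|\hat x\|_H\le\rho_k$, with $\|\hat x\|_H=\rho_k$ if $k\ge1$. If $\|x-\hat x\|\le2\theta L_k$, then $n(x)=n_k$.
\end{lemma}
\begin{pf}
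A vector of norm at most $2\theta L_k$ has $H$-norm at most $2e\sqrt\kappa\rho_k/\theta^2\le\alpha\rho_k/4$. Suppose $\|\hat x\|_H\le\rho_k$. Then $\rnd{\hat x/L_k}\in\mathcal{G}$, and (\ref{eq:norm}) gives $\|F\tilde x\|_H\le e^{-4\alpha}e^{\alpha}\rho_k\le\rho_{k'}$. So $s$ exists, and $s\le2\rho_{k'}$ because $\|Bu_*\|_H\ge1$. The first claims follow by induction.

For the last claim, $\|x\|_H\le e^{\alpha/2}\rho_k$ gives $n(x)\le n_k$. If $k\ge1$, then $k\ge q(n_k-1)+1$, and so $\|x\|_H>e^{-\alpha/2}\rho_k\ge\theta^3e^{\alpha/2}\beta^{n_k-1}$.
\end{pf}

The controller may decode wrongly without noticing, and the header may agree when the exponents do not. The next lemma, proved in Section~\ref{sec:loop}, shows that the loop performs well nevertheless.

\begin{lemma}\label{lem:loop}
If $\varsigma$ is small enough, then $\limsup_{T}\frac1T\sum_{t=1}^T\E\|u_t-Kx_t\|_\Psi^2\le\Tr(\Theta\hat P)$.
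\end{lemma}

\begin{theorem}\label{thm:ach}
There is an absolute constant $c_1$ such that every $\kappa$-conditioned problem of dimension $m$ admits a static sensor and a deterministic TI controller with $J\le\gamma$ and
\[
\lceil\log_2M\rceil\le\mathcal{R}(\gamma)+c_1G(m,\kappa).
\]
\end{theorem}
\begin{pf}
The cost bound follows from Lemma~\ref{lem:loop}, (\ref{eq:square}) and the feasibility of $\hat P$. The sensor (\ref{eq:f}) has $M=(p+1)NM_0$ symbols. Since $\ell$ is of the order of $\ln(m\kappa)$,
\begin{equation}\label{eq:Gorder}
G(m,\kappa)\text{ is of order }\sqrt{m\ell}\text{ if }\ell\le m,\text{ and of order }m\ln(2+\ell/m)\text{ if }\ell>m .
\end{equation}
In both cases $1+\log_2(p+1)=O(\ln(m\ell))=O(G(m,\kappa))$. Lemma~\ref{lem:code} bounds the rest.
\end{pf}

\begin{corollary}\label{cor:lim}
Fix a plant and cost matrices as in Section~\ref{sec:model}. The constants below depend on them.

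1) As $\gamma\downarrow\Tr(WS)$, we have $\mathcal{R}(\gamma)\to\infty$, and a static sensor attains cost $\gamma$ with $\mathcal{R}(\gamma)+O(\log\mathcal{R}(\gamma))$ bits.

2) Fix $\gamma$ too. For $n\ge2$ independent copies of the plant with total cost $n\gamma$, the lower bound is $n\mathcal{R}(\gamma)$, and one joint static sensor needs at most $n\mathcal{R}(\gamma)+O(\sqrt{n\log n})$ bits.
\end{corollary}
\begin{pf}
We use the original coordinates. The eigenvalues of $\hat P^{-1}\hat P_+$ are at least one and have product $4^{\mathcal{R}(\gamma)}$. Hence $\hat P\succeq4^{-\mathcal{R}(\gamma)}\hat P_+$ and $\Tr(\Theta\hat P)\ge4^{-\mathcal{R}(\gamma)}\Tr(\Theta W)$, which forces $\mathcal{R}(\gamma)\to\infty$. Also $\hat P_+\succeq W$ stays bounded. So we may take $\kappa=O(4^{\mathcal{R}(\gamma)})$, which proves 1).

For 2), the program (\ref{eq:R}) is convex and is invariant under permutations and sign changes of the copies. Thus $I_n\otimes\hat P$ is a minimizer. It satisfies (K1)--(K3) with the $\kappa$ of a single copy.
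\end{pf}

\section{Proof of Lemma \ref{lem:loop}}\label{sec:loop}
Let $\mathcal{F}_t$ be generated by $x^t$, so that $(k_t,\hat x_t)$ is $\mathcal{F}_{t-1}$-measurable. The scaled prediction error $z_t=(x_t-\hat x_t)/L_{k_t}$ obeys
\begin{equation}\label{eq:z}
z_{t+1}=\mu_t+\frac{w_t}{L_{k_{t+1}}},\qquad \mu_t=\frac{L_{k_t}}{L_{k_{t+1}}}A(z_t-\delta_t).
\end{equation}
The ratio $L_{k_t}/L_{k_{t+1}}$ is $1$ or $\beta$ in a decoding step and $\Omega^{-2}$ in a reset step. For each fixed $t$ the level and the input are bounded, so all expectations below are finite.

Let $y_t=\rnd{x_t/L_{k_t}}$, $\hat y_t=\rnd{\hat x_t/L_{k_t}}$ and $\mathcal{E}_t=\{\|y_t-\hat y_t\|\le\theta\}$. On $\mathcal{E}_t$ we have $\|z_t\|\le\theta+1$. By Lemma~\ref{lem:sync}, the header then agrees and $y_t$ is the mantissa that the sensor encodes. Off $\mathcal{E}_t$ we have $\|z_t\|\ge\theta-1$, and so $\varphi(z_t)=1$.

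We first show that the deterministic seed acts like a random one.

\begin{lemma}\label{lem:seed}
If $\varsigma$ is small enough, then for all $t\ge1$, on the event $\{k_t>-T_0\}$,
\[
\E[1_{\mathcal{E}_t}\Delta_1(z_t,\delta_t)\mid\mathcal{F}_{t-1}]\le3\epsilon,\qquad
\E[1_{\mathcal{E}_t}\Delta_2(z_t,\delta_t)\mid\mathcal{F}_{t-1}]\le1-1/\theta+3\theta^4\epsilon .
\]
\end{lemma}
\begin{pf}
Given $\mathcal{F}_{t-1}$, the state $x=x_t$ is Gaussian with covariance $W$, and $L=L_{k_t}\ge1$ is fixed. Form $x'$ by adding $\iota\varsigma$ to the first coordinate of $x$, where $\iota$ is independent and uniform on $[N]$. Then $\sigma(x')$ is uniform and independent of $x$. The laws of $x$ and $x'$ are within $N\varsigma\|W^{-1/2}\|$ in TV.

Moreover, $\rnd{x'/L}=\rnd{x/L}$ unless $[x]_1$ lies in a union of intervals of length $N\varsigma$ and period $L\zeta\ge\zeta$. By unimodality this has probability at most $N\varsigma(1/\zeta+2f_{\max})$, where $f_{\max}$ is the peak density of $[x]_1$. These bounds depend neither on $L$ nor on the mean of $x$. So for small $\varsigma$, the pair $(y_t,\sigma(x_t))$ is conditionally within $\epsilon$ in TV of $y_t$ paired with an independent uniform seed.

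On $\mathcal{E}_t$, each $\Delta_i(z_t,\delta_t)$ is at most the corresponding supremum in (\ref{eq:code}). That supremum and the event $\mathcal{E}_t$ depend on $x_t$ only through $(y_t,\sigma(x_t))$. The claim follows from (\ref{eq:code}) and (\ref{eq:range}).
\end{pf}

Next we extend $\varphi$ so that it also penalizes very large errors. Define
\[
j(z)=\min\{j\in\mathbb{Z}_{\ge0}:\|z\|\le\theta^4\Omega^j\},\qquad U(z)=\varphi(z)\,\Omega^{5j(z)} .
\]
If $j\ge0$, $\|\mu\|\le\frac12\theta^4\Omega^j$ and $0\le s'\le1$, then
\begin{equation}\label{eq:noise}
\E U(\mu+s'w)\le\Omega^{5j}\,\E\varphi(\mu+s'w)+\epsilon .
\end{equation}
Indeed, $j(\mu+s'w)=j'>j$ forces $\|w\|>\theta\Omega^{j'-1}$, and then $U(\mu+s'w)\le(\Omega\|w\|)^5$. Since $W\preceq I$, the Gaussian tail bound gives $\E[(\Omega\|w\|)^5;\|w\|>\theta]\le\epsilon$.

Let $\lambda(k)=e^{2\alpha k}$ for $k\ge0$ and $\lambda(k)=e^{k/T_0}$ for $k\le0$. Put
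\[
X_t=e^{2\alpha k_t^+},\qquad Y_t=\lambda(k_t)U(z_t).
\]
Note that $\lambda(k-1)\le e^{-1/T_0}\lambda(k)$ and $X_t/e\le\lambda(k_t)\le X_t$.

\begin{lemma}\label{lem:drift}
For $t\ge1$ we have $\E Y_{t+1}\le e^{-1/T_0}\E Y_t+\theta^{21}\epsilon\,\E X_t$.
\end{lemma}
\begin{pf}
Condition on $\mathcal{F}_t$, and write $k=k_t$ and $j=j(z_t)$. There are three cases.

\emph{Reset step.} Here $\lambda(k_{t+1})=\Omega^4X_t$ and $\|\mu_t\|\le\sqrt\kappa\,\theta^4\Omega^{j-2}\le\frac12\theta^4\Omega^{j-1}$. If $j\ge1$, then (\ref{eq:noise}) gives
\[
\E[Y_{t+1}\mid\mathcal{F}_t]\le\Omega^4X_t(\Omega^{5(j-1)}+\epsilon)\le(e/\Omega)Y_t+\Omega^4\epsilon X_t .
\]
If $j=0$, then $\|\mu_t\|\le1/2$, so $\|z_{t+1}\|\le1$ unless $\|w_t\|>\theta$. Lemma~\ref{lem:code} and (\ref{eq:noise}) give $\E[Y_{t+1}\mid\mathcal{F}_t]\le3\Omega^4\epsilon X_t$.

\emph{Decoding step off $\mathcal{E}_t$.} The header agrees, so $n(x_t)=n_k+ip$ for some integer $i$. Hence $\|z_t\|\le3\theta^3\Omega^{i^+}$. If $i\ge1$, the minimality of $n(x_t)$ also gives
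\[
\|z_t\|\ge\theta^3(\Omega^i/e-1)/\sqrt\kappa>\theta^4\Omega^{i-1}.
\]
Thus $j\ge i^+$ in all cases, and $\|\mu_t\|\le4e\sqrt\kappa\,\theta^3\Omega^{i^+}\le\frac12\theta^4\Omega^j$. Since $\varphi(z_t)=1$, (\ref{eq:noise}) gives
\[
\E[U(z_{t+1})\mid\mathcal{F}_t]\le U(z_t)+\epsilon .
\]
In words, an error that passes the header test lies low in its band, and one step cannot carry it into the next band.

\emph{Decoding step on $\mathcal{E}_t$.} This is the event $\mathcal{E}_t\cap\{k>-T_0\}$. Here $j=0$ and $\|\mu_t\|\le\theta^4/2$. By (\ref{eq:z}) and (\ref{eq:noise}),
\[
\E[U(z_{t+1})\mid\mathcal{F}_t]\le U(z_t)+\Delta_1(z_t,\delta_t)+\epsilon .
\]

In both decoding cases $\lambda(k_{t+1})=\lambda(k-1)$. This factor is $\mathcal{F}_{t-1}$-measurable and is at most $e^{-1/T_0}\lambda(k)$. Add the three cases and apply Lemma~\ref{lem:seed} to the term with $\Delta_1$. The error terms total at most $(3\Omega^4+4)\epsilon\,\E X_t\le\theta^{21}\epsilon\,\E X_t$.
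\end{pf}

We now bound the weight of the positive levels. Let $X_t^\circ=X_t1_{k_t>0}$. A reset multiplies $X_t$ by $\Omega^4$, and it occurs only if $k_t=-T_0$ or $U(z_t)\ge1$. Therefore
\begin{equation}\label{eq:X}
X_{t+1}\le X_t-\alpha X_t^\circ+\Omega^4\big(eY_t+1_{k_t=-T_0}\big).
\end{equation}
Timeouts are at least $T_0$ steps apart. Let $\overline X$ and $\overline Y$ be the averages of $\E X^\circ_t$ and $\E Y_t$ over $1\le t\le T$. Sum Lemma~\ref{lem:drift} and (\ref{eq:X}) over $t$, using $X_t\le1+X_t^\circ$ and $1-e^{-1/T_0}\ge1/(2T_0)$. As $T\to\infty$,
\[
\overline Y\le2\theta^{-57}(1+\overline X)+o(1),\qquad \overline X\le\theta^{22}(\overline Y+\theta^{-52})+o(1).
\]
It follows that
\begin{equation}\label{eq:avg}
\limsup\overline X\le2\theta^{-30},\qquad\limsup\overline Y\le3\theta^{-57}.
\end{equation}

It remains to account for the cost. Define
\[
\Xi_t=\|u_t-Kx_t\|_\Psi^2+\E\big[\|x_{t+1}-\hat x_{t+1}\|_\Lambda^2\mid\mathcal{F}_t\big]-\|x_t-\hat x_t\|_\Lambda^2 .
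\]
The $\Lambda$ terms telescope in expectation, so it suffices to bound the average of $\E\Xi_t$. Call step $t$ \emph{regular} if $\mathcal{E}_t$ holds and $-T_0<k_t\le0$. In a regular step $L_{k_t}=1$ and $s=0$, so
\[
\Xi_t=\Delta_2(z_t,\delta_t)+\theta^4\varphi(z_t)\le\Delta_2(z_t,\delta_t)+e\theta^4Y_t .
\]
In every step, (K3) gives $\Xi_t\le2\,\mathcal{C}(L_{k_t}(z_t-\delta_t))+2\kappa s^2$. We also have $L_{k_t}^2\le e^2X_t$, $\|z_t-\delta_t\|^2\le4\theta^8(1+U(z_t))$ and $s^2\le4\theta^6\Omega^4X_t$. Hence $\Xi_t\le\theta^{28}X_t(1+U(z_t))$. A step that is not regular has $k_t>0$, $k_t=-T_0$ or $U(z_t)\ge1$, and so it satisfies
\[
\Xi_t\le\theta^{28}\big(X_t^\circ+1_{k_t=-T_0}+2eY_t\big).
\]
Lemma~\ref{lem:seed} and (\ref{eq:avg}) now give
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\Xi_t\le1-\frac1\theta+\frac4{\theta^{2}}\le1=\Tr(\Theta\hat P).
\]
This proves Lemma~\ref{lem:loop}.\hfill$\square$

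\section{Proof of Lemma \ref{lem:code}}\label{sec:code}
By (\ref{eq:Gorder}), it suffices to give one code with overhead $O(m\ln(2+\ell/m))$ and another with overhead $O(\sqrt{m\ell}+\ell)$. We use the first if $\ell>m$ and the second otherwise.

\subsection{A lattice code}
Take $N=1$, $\Lambda=0$, $r=4\sqrt m+2\sqrt\ell<\theta/2$ and $\varphi(z)=1_{\|z\|>r}$. Property 1) is clear. Let $V$ be an orthogonal matrix such that $V^\tp\hat P^{1/2}\Theta\hat P^{1/2}V$ is diagonal. Consider the lattice $\hat P^{1/2}V\mathbb{Z}^m$. Every point $v$ of its cell $\hat P^{1/2}V[-\frac12,\frac12]^m$ satisfies
\[
\|v\|\le\sqrt m/2,\qquad\|Av\|\le\sqrt m/2,\qquad\|v\|_\Theta^2\le1/4 .
\]
Color the lattice greedily so that distinct points within distance $4r$ have different colors. The number $M_0$ of colors is at most the number of lattice points in $4r\ball$, so
\[
M_0\le\vol(5r\ball)(\det\hat P)^{-1/2}\le2^{\mathcal{R}(\gamma)+O(m\ln(2+\ell/m))}.
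\]
The encoder sends the color of a lattice point $y^*$ whose cell contains $y$. The decoder looks for a point of that color within $2r$ of $\hat y$; there is at most one. It outputs that point minus $\hat y$, or $0$ if there is none.

Let $z\in\mathcal{Z}$. If $\|z\|>r$, then $\Delta_1,\Delta_2\le0$ by (\ref{eq:range}). If $\|z\|\le r$, the decoder finds $y^*$, and $z-\delta$ is within $\zeta\sqrt m$ of $y-y^*$. Then $\Delta_2\le1/2$. Also $\beta\|A(z-\delta)\|\le2\sqrt m$, so $\Delta_1\le\PP[\|w\|>2\sqrt m+2\sqrt\ell]\le\epsilon$. This proves (\ref{eq:code}).

\subsection{A random code}
Let $D=\beta^{-2}\hat P$, $C=(I-D)^{1/2}$ and $v\sim\mathcal{N}(0,D)$. The code will imitate the Kalman correction $\delta=C(Cz+v)$, which leaves the error $Dz-Cv$. Note that $D^2+CDC=D$, $\|AD\|\le\beta^{-2}$ and $1-\beta^{-2}\ge1/(2m)$.

\emph{The matrix $\Lambda$.} Let $\Lambda=\sum_{i\ge0}((AD)^\tp)^iD\Theta D(AD)^i$. Since $\|D\Theta D\|\le1$, we have $\|\Lambda\|\le2m\le\theta$. As $\Lambda=D(\Theta+A^\tp\Lambda A)D$, the quantity $\E\,\mathcal{C}(Dz-Cv)-\|z\|_\Lambda^2$ does not depend on $z$. Averaging over $z\sim\mathcal{N}(0,I)$ and using $ADA^\tp+W\preceq I$ gives
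\begin{equation}\label{eq:ideal2}
\E\,\mathcal{C}(Dz-Cv)-\|z\|_\Lambda^2\le\Tr(\Theta D)\le1-1/(2m).
\end{equation}

\emph{The function $\varphi$.} Let $r=2+\sqrt m+2\sqrt\ell\le\sqrt\theta$. With independent copies $v_i,w_i$ of $v,w$, run the chain $Z_0=z$, $Z_{i+1}=\beta A(DZ_i-Cv_i)+w_i$. Define
\[
\psi_i(z)=\E\big(\|CZ_i+v_i\|-r+1\big)^+,\qquad \psi=\sum_{i\ge0}(1-\eta)^i\psi_i,\qquad\varphi=\min(1,\psi).
\]
By induction $\mathrm{Cov}(Z_i)\preceq I$, since $\beta^2ADA^\tp+W=I$. So $CZ_i+v_i$ is Gaussian with covariance at most $I$ and mean $C(\beta AD)^iz$, where $\|C(\beta AD)^i\|\le1$. Each $\psi_i$ is therefore even, convex and $1$-Lipschitz. Thus $\psi$ is even, convex and $(1/\eta)$-Lipschitz.

If $\|z\|\le1$, then $\psi_i(z)\le\int_{2\sqrt\ell}^\infty e^{-t^2/2}dt\le\eta^2$, so $\varphi(z)\le\eta$. If $\|z\|\ge\theta/2$, then $\|Cz\|\ge\|z\|/\sqrt{2m}\ge r$, so $\psi_0(z)\ge1$ by Jensen's inequality. This proves property 1).

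The map $(s,s')\mapsto\E\psi(sAz+s'w)$ is convex and is even in each variable. It is thus nondecreasing in each of $s,s'\ge0$, and $\bar\varphi(z)\le\E\psi(\beta Az+w)$. By the Markov property, $\E\psi(Z_1)=(\psi(z)-\psi_0(z))/(1-\eta)$. Hence
\begin{equation}\label{eq:ideal1}
\E\bar\varphi(Dz-Cv)+\psi_0(z)\le\psi(z)/(1-\eta).
\end{equation}

\emph{The codebook.} Let $\phi$ be the density of $v$, and set
\[
\bar\tau=\ell\,(2\pi e)^{-m/2}(\det D)^{-1/2}e^{\sqrt{m\ell}},\qquad M_0=\lceil\bar\tau\,\vol(r\ball)/\eta\rceil .
\]
We have $(\det D)^{-1/2}=e\,2^{\mathcal{R}(\gamma)}$ and $m\ln(r/\sqrt m)=O(\sqrt{m\ell})$. So $\log_2M_0\le\mathcal{R}(\gamma)+O(\sqrt{m\ell}+\ell)$.

Draw a unit-intensity Poisson process of points $(g,\tau)\in\R^m\times(0,\infty)$, and give the points independent uniform colors in $[M_0]$. The encoder selects the point minimizing $\tau/\phi(g-Cy)$ and sends its color. As in \cite{LE}, the mapping theorem shows that $v=g-Cy$ has law $\mathcal{N}(0,D)$ at the selected point, and that the minimum is a standard exponential variable. The decoder examines the window $\{\tau\le\bar\tau,\ \|g-C\hat y\|\le r\}$. If exactly one point there has the received color, it outputs $C(g-C\hat y)$. Otherwise it outputs $0$.

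Fix $y,\hat y$ as in the lemma and let $z=y-\hat y$. The output is $\delta=C(Cz+v)$ unless one of three events occurs.
\begin{itemize}
\item $\|Cz+v\|>r$. This has probability at most $\min(1,\psi_0(z))\le\varphi(z)$.
\item The selected point has $\tau>\bar\tau$. Then the exponential variable exceeds $\ell$, or $\|v\|^2_{D^{-1}}<m-2\sqrt{m\ell}$. By (\ref{eq:LM}), this has probability at most $2\eta$.
\item Another point of the window has the same color. The selection does not depend on the colors, so this has probability at most $\bar\tau\vol(r\ball)/M_0\le\eta$.
\end{itemize}
With (\ref{eq:range}), (\ref{eq:ideal2}) and (\ref{eq:ideal1}), we obtain
\begin{align*}
\E\Delta_1(z,\delta)&\le\min\{1,\psi(z)/(1-\eta)+3\eta\}-\varphi(z)\le5\eta,\\
\E\Delta_2(z,\delta)&\le1-1/(2m)+3\theta^4\eta .
\end{align*}

\emph{The seeds.} Draw $N=\lceil\eta^{-2}\ln(2|\mathcal{G}|)\rceil$ independent codebooks. Since $\ln|\mathcal{G}|=O(m\ell)$, we have $\ln N=O(\ell)$. The random parts of $\Delta_1$ and $\Delta_2$ lie in $[0,1]$ and $[0,\theta^4]$. By Hoeffding's inequality, their empirical means exceed their expectations by at most $\eta$ and $\theta^4\eta$, for all pairs $(y,\hat y)$ at once, except with probability $2|\mathcal{G}|^2e^{-2N\eta^2}<1$. Fix such codebooks.

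Finally, $\Delta_1$ and $\Delta_2$ are $(\theta^5/\eta)$-Lipschitz in $z$ on the range in (\ref{eq:range}). Taking the supremum over $\mathcal{Z}$ therefore adds at most $\sqrt m\,\zeta\theta^5/\eta\le\eta$. The two averages in (\ref{eq:code}) are at most $7\eta\le\epsilon$ and $1-1/(2m)+5\theta^4\eta\le1-1/\theta$. This proves Lemma~\ref{lem:code}.\hfill$\square$

\section{Converse}\label{sec:conv}
From here on we keep only the notation of Sections I and II.

\begin{theorem}\label{thm:conv}
There are absolute constants $c_2,c_3>0$ with the following property. For every even $m$ and every $\kappa\ge m^{c_3}$, there is a $\kappa$-conditioned problem of dimension $m$ in which every memoryless sensor that attains $J\le\gamma$ has bitrate at least $\mathcal{R}(\gamma)+c_2G(m,\kappa)$.
\end{theorem}

We choose a plant through which the controller cannot afford to signal. The past then acts as side information that only the controller has. We show that the same message would work with noticeably worse side information, and so it must carry extra bits.

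\subsection{The plant}
Let $n=m/2$, and define
\[
\ell=\tfrac13\ln\kappa,\quad d=e^{-\ell},\quad\lambda=3\ln(n\ell),\quad
\tau=1+\tfrac1{20}\sqrt{\tfrac{\ell}{n+\lambda}},\quad\sigma^2=1+\tau^2,\quad\varrho=\tau/\sigma .
\]
We take $c_3$ large, so that $\ell$ is a large multiple of $\ln(2n)$. In particular $\lambda\le\ell$, $\sigma^2\le\ell$ and $nd\le1$. The state is $x_t=(s_t,o_t)\in\R^n\times\R^n$, with
\[
s_{t+1}=\varrho s_t+w_t',\qquad o_{t+1}=s_t+u_t+w_t'' .
\]
Take $W=\diag(I,I/d)$, $Q=\diag(0,I)$, $\Phi=I$ and $X_0=\diag(\sigma^2I,I)$. Then $\{s_t\}$ is stationary. Direct substitution gives
\[
S=\diag(\sigma^2I/2,\,I),\qquad\Psi=2I,\qquad K=(-I/2,\ 0),\qquad\Theta=\diag(I/2,\,0).
\]
Set $\gamma=\Tr(WS)+nd/2$ and $\hat s_t=-2u_t$. The identity
\begin{equation}\label{eq:par}
\|s_t+u_t\|^2+\|u_t\|^2=\tfrac12\|s_t\|^2+\tfrac12\|s_t-\hat s_t\|^2
\end{equation}
shows that $J\le\gamma$ is equivalent to $\limsup_T\frac1T\sum_{t<T}\E\|s_t-\hat s_t\|^2\le nd$.

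\begin{lemma}\label{lem:plant}
This problem is $\kappa$-conditioned, and $\mathcal{R}(\gamma)=\frac n2\log_2(\varrho^2+1/d)$.
\end{lemma}
\begin{pf}
Let $P$ be feasible, with upper left block $P_1$. Then $\Tr P_1\le nd$. Monotonicity of Schur complements and Jensen's inequality give
\[
\det(APA^\tp+W)/\det P\ge\det(\varrho^2I+P_1^{-1})\ge(\varrho^2+1/d)^n .
\]
Equality holds for the feasible matrix $\hat P$, with upper left block $dI$, defined by
\[
\hat P_+=\begin{bmatrix}1+\varrho^2d&\varrho d\\ \varrho d&d+1/d\end{bmatrix}\otimes I,\qquad
\hat P^{-1}=\hat P_+^{-1}+\Big(\frac1d-\frac1{1+\varrho^2d}\Big)\diag(I,0).
\]
The eigenvalues of $\hat P^{-1}\hat P_+$ are $1$ and $\varrho^2+1/d$. We have $W\preceq\hat P_+\preceq2W$, and $F^i=\varrho^{i-1}F$ for $i\ge1$. Hence $H\preceq(1+2\sigma^2)W^{-1}\preceq6\ell\hat P_+^{-1}$. Finally, $\|Bu_*\|_{\hat P_+^{-1}}=1$ implies $\|u_*\|_\Psi^2\le4/d$, while $\Tr(\Theta\hat P)=nd/2$. So (K1)--(K3) hold with $\kappa=d^{-3}$.
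\end{pf}

\subsection{Proof of Theorem \ref{thm:conv}}
Fix a memoryless sensor and a controller with $J\le\gamma$. Let $t$ be uniform on $\{1,\dots,T\}$ and independent of everything else, with $T$ large. Write $\omega=(t,\mathsf r)$, $s=s_t$, $a=a_t$ and $\hat s=\hat s_t$. Then $\E\|s-\hat s\|^2\le nd+o(1)$ as $T\to\infty$. The estimate $\hat s$ is a function of $(a,\omega,x^{t-1})$. By stationarity, $(s_{t-1},s)$ is independent of $\omega$, and $s_{t-1}-\varrho s$ is standard Gaussian and independent of $s$.

\emph{Step 1: the past is only side information.} The sensor sees $s$ and $o_t=w''_{t-1}+(s_{t-1}+u_{t-1})$. The shift $s_{t-1}+u_{t-1}$ is a function of $(\omega,x^{t-1})$, and by (\ref{eq:par}) its second moment is at most $n\ell$. Let $a^\circ$ be the message that the sensor would send on seeing $(s,w''_{t-1})$. As $w''_{t-1}$ has covariance $I/d$, the laws of $(s,\omega,x^{t-1},a)$ and $(s,\omega,x^{t-1},a^\circ)$ are within $\frac12\sqrt{n\ell d}$ in TV. Also, $a^\circ$ and $x^{t-1}$ are independent given $(s,\omega)$.

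For $y\in\R^n$, define a randomized estimate $\mathsf{D}(y)$ as follows. Draw a fresh past from the conditional law of $x^{t-1}$ given $\omega$ and $s_{t-1}=y$. Then output the controller's estimate for this past and the actual $(a,\omega)$. Let $\xi_0,\xi_1,\xi_2$ be fresh standard Gaussian vectors, and put
\[
\check s_0=\mathsf{D}(\varrho s+\xi_0).
\]
The past used here is a fresh draw from the law of $x^{t-1}$ given $(s,\omega)$. Such a redraw leaves the joint law unchanged when the message is $a^\circ$. By the triangle inequality, $(s,\check s_0)$ and $(s,\hat s)$ are within $\sqrt{n\ell d}$ in TV. Markov's inequality now gives
\begin{equation}\label{eq:s0}
\PP[\|\check s_0-s\|>d^{1/4}]\le2n\sqrt d+\sqrt{n\ell d}\le3n\ell\sqrt d .
\end{equation}

\emph{Step 2: worse side information still gives a rough estimate.} Let $y=\varrho s+\tau\xi_1$ and $\check s_1=\mathsf{D}(y)$. At the point $\tau\xi$, the log-likelihood ratio of $\mathcal{N}(0,\tau^2I)$ to $\mathcal{N}(0,I)$ is $\frac12(\tau^2-1)\|\xi\|^2-n\ln\tau$. If $\|\xi\|^2\le n+2\sqrt{n\lambda}+2\lambda$, this is at most
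\[
n(\tau-1)^2+(\tau^2-1)(\sqrt{n\lambda}+\lambda)\le3(\tau-1)^2(n+\lambda)+4(\tau-1)\sqrt{\lambda(n+\lambda)}\le\ell/4 .
\]
By (\ref{eq:LM}) and (\ref{eq:s0}), therefore,
\begin{equation}\label{eq:s1}
\PP[\|\check s_1-s\|>d^{1/4}]\le e^{-\lambda}+3n\ell d^{1/4}.
\end{equation}

\emph{Step 3: a rough estimate restores full accuracy.} Let $\check s_2=\mathsf{D}(\varrho\check s_1+\xi_2)$. Given $(s,a,\omega,\check s_1)$, the inputs $\varrho\check s_1+\xi_2$ and $\varrho s+\xi_0$ are within $\|\check s_1-s\|$ in TV. Combining this with (\ref{eq:s1}) and Step 1, the TV between $(s,\check s_2)$ and $(s,\hat s)$ is at most
\[
(n\ell)^{-3}+5n\ell d^{1/4}\le\varepsilon:=(n\ell)^{-2}.
\]

\emph{Step 4: counting bits.} We bound $\mathsf{h}(s\mid\check s_2)$ by the cross-entropy with the equal mixture of $\mathcal{N}(\check s_2,dI)$ and $\mathcal{N}(0,\sigma^2I)$. This gives
\[
\mathsf{h}(s\mid\check s_2)\le\ln2+\frac n2\ln(2\pi d)+\E\min\Big\{\frac{\|s-\check s_2\|^2}{2d},\ \frac n2\ln\frac{\sigma^2}d+\frac{\|s\|^2}{2\sigma^2}\Big\}.
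\]
Couple $(s,\check s_2)$ maximally with a copy of $(s,\hat s)$. Use the first entry of the minimum where they agree and the second elsewhere. Since $\E\|s/\sigma\|^4\le3n^2$, the Cauchy--Schwarz inequality bounds the expectation by $\frac n2+\varepsilon n\ell+\frac n2\sqrt{3\varepsilon}+o(1)$. The estimate $\check s_2$ is a randomized function of $(a,\omega,y)$, so
\[
\mathsf{h}(s\mid a,\omega,y)\le\mathsf{h}(s\mid\check s_2)\le\tfrac n2\ln(2\pi ed)+1+o(1).
\]
Given $(\omega,y)$ alone, $s$ is Gaussian with covariance $\frac12(1+\tau^2)I\succeq\tau I$. Hence
\[
\mathsf{H}(a\mid\omega)\ge\mathsf{h}(s\mid\omega,y)-\mathsf{h}(s\mid a,\omega,y)\ge\tfrac n2\ln(\tau/d)-1-o(1).
\]
By Kraft's inequality, the expected length of $a$ is at least $\mathsf{H}(a\mid\omega)/\ln2$. By Lemma~\ref{lem:plant}, $\mathcal{R}(\gamma)\ln2\le\frac n2\ln(1/d)+1$. So the bitrate exceeds $\mathcal{R}(\gamma)$ by at least $(\frac n2\ln\tau-2)/\ln2$.

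Finally, let $v=\ell/n$. Then $n+\lambda\le n(4+3\ln(1+v))$, and
\[
\ln\tau\ge\ln\Big(1+\tfrac1{20}\sqrt{v/(4+3\ln(1+v))}\Big)\ge c\ln(1+\sqrt v)
\]
for an absolute $c>0$. The last step holds because the ratio of the two logarithms is continuous and positive, with positive limits at $0$ and $\infty$. The quantity $n\ln(1+\sqrt v)$ is of the order of $G(m,\kappa)$. It is also at least $\ln(1+\sqrt\ell)$, so the additive $2$ is absorbed when $c_3$ is large.\hfill$\square$

\section{Stabilization with the Smallest Alphabet}\label{sec:stab}
If only stability is required, a static sensor costs nothing extra.

\begin{theorem}\label{thm:stab}
Let $(A,B)$ be stabilizable, and let $A$ have eigenvalues $\lambda_1,\dots,\lambda_m$, at least one of modulus greater than one. If $M>\prod_i\max(1,|\lambda_i|)$, then a static sensor with $M$ symbols and a deterministic TI controller achieve
\[
\sup_t\E\big[\|x_t\|^p+\|u_t\|^p\big]<\infty\qquad\text{for every }p\ge1 .
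\]
\end{theorem}

The condition on $M$ is necessary for mean-square stability even with adaptive sensors \cite{NE,KPRS}. For example, one fixed yes-or-no question about the state suffices whenever the product is less than two.

\subsection{Construction}
Split off the strictly stable part of $A$ by a change of basis. The sensor ignores that part, and its moments are bounded once those of $u_t$ are. So we may assume that $(A,B)$ is controllable, that all $|\lambda_i|\ge1$, and that $A\ne I$. There is then a vector $b$ in the range of $B$ with $Ab\ne b$. Otherwise controllability would force $A=I$.

Time is divided into blocks of length $\tau=n+m+2$. The ellipsoid $A^\tau\ball$ lies in a box whose half-sides are the singular values of $A^\tau$. It can thus be covered by at most $|\det A|^\tau(4\sqrt m+\|A^{-\tau}\|)^m$ balls of radius $1/4$. Since $\|A^{-\tau}\|$ grows at most polynomially and $M>|\det A|$, this number is at most $M^n$ for some $n\ge1$. Fix such an $n$, and label the centers $y_\mu$, $\mu\in[M]^n$, with repetitions allowed. Let $\rho=2\|A\|^\tau$.

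Form a tree that begins with a chain of two \emph{check nodes}. Below them come the \emph{data nodes}, which are the words over $[M]$ of lengths $0,\dots,n-1$, ordered by extension. We assign points $r_\nu$ to the nodes, parents first, so that
\[
r_\nu\in Ar_{\mathrm{parent}(\nu)}+\R b,
\]
with $r_\nu\in\R b$ for the first check node. We require the $r_\nu$ to be nonzero and distinct, with $Ar_\nu\ne r_{\nu'}$ for all $\nu,\nu'$. Each requirement excludes at most one point of the line, because $b$, $Ab$ and $(A-I)b$ are nonzero.

Choose $\omega\in(1,2]$ so that no ratio of two of the numbers $\|r_\nu\|,\|Ar_\nu\|$ equals $\omega^j$ for an integer $j\ne0$. Then, for some $\varepsilon>0$ and all integers $j,j'$,
\begin{equation}\label{eq:sep}
\begin{aligned}
\|\omega^jr_\nu-\omega^{j'}r_{\nu'}\|&\ge\varepsilon(\omega^j+\omega^{j'})\quad\text{if }(j,\nu)\ne(j',\nu'),\\
\|\omega^jAr_\nu-\omega^{j'}r_{\nu'}\|&\ge\varepsilon(\omega^j+\omega^{j'}).
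\end{aligned}
\end{equation}
Indeed, for each pair of nodes the ratio of the left side to $\omega^j+\omega^{j'}$ depends only on $j-j'$, never vanishes, and has positive limits at $\pm\infty$. Multiplying all $r_\nu$ by a large constant, we may take $\varepsilon=2\|A\|\rho$.

\emph{Sensor.} The cells $\mathcal{S}_{j,\nu}=\omega^j(r_\nu+\rho\ball)$, $j\ge0$, are disjoint by (\ref{eq:sep}). Let $f=0$ outside the cells and $f=1$ on the cells of check nodes. Suppose $x\in\mathcal{S}_{j,\nu}$, where $\nu$ is a word of length $i$. Among the words $\mu\in[M]^n$ that extend $\nu$, take the first one for which $y_\mu$ is nearest to $A^{\tau-3-i}(\omega^{-j}x-r_\nu)$. Let $f(x)$ be the letter of $\mu$ that follows $\nu$.

\emph{Controller.} The controller keeps a scale $L\in\{1,\omega,\omega^2,\dots\}$, initially $1$. Number the times in a block $0,\dots,\tau$. Write $x_i=\tilde x_i+c_i$, where $c_i$ is the response to the inputs of this block and $\tilde x_i$ is the free response to $x_0$ and the noise. The controller steers $c_1$ and $c_2$ to $L$ times the two check points. For $0\le i<n$ it steers $c_{3+i}$ to $Lr_\nu$, where $\nu=(a_3,\dots,a_{2+i})$. In this way the symbols already sent are written into the state.

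After receiving $\mu=(a_3,\dots,a_{n+2})$, the controller uses its last $m$ inputs to reach $c_\tau=-Ly_\mu$. Every input is $L$ times one of finitely many fixed vectors. The block \emph{passes} if $a_1\ne0$ and $a_2\ne0$. The next scale is $L'=\max(1,L/\omega)$ after a pass and $L'=\Gamma L$ otherwise, where $\Gamma$ is a power of $\omega$ chosen below.

\begin{lemma}\label{lem:block}
Let $\mathcal{W}=\|A\|^\tau\sum_{i<\tau}\|w_i\|$. There is a constant $C\ge1$, independent of $\Gamma$, such that:

1) all states and inputs in the block have norm at most $C(\|x_0\|+L+\mathcal{W})$;

2) if $\|x_0\|\le L$ and $\mathcal{W}\le L/4$, then the block passes and $\|x_\tau\|\le L/2$;

3) if the block passes, then $\|x_\tau\|\le C(L+\mathcal{W})$.
\end{lemma}
\begin{pf}
Part 1) holds because the inputs are bounded by a multiple of $L$.

In 2), $\|\tilde x_i\|\le\rho L$, so the states $x_1,\dots,x_{n+2}$ lie in the intended cells and the block passes. Consider the distance from $A^{\tau-i}\tilde x_i/L$ to the set of centers consistent with the letters sent so far. It starts at most $1/4$. Sending a letter leaves it unchanged, and the noise increases it by at most $\mathcal{W}/L\le1/4$ in total. Hence $\|x_\tau\|=\|\tilde x_\tau-Ly_\mu\|\le L/2$.

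In 3), we have $x_1\in\mathcal{S}_{j,\nu}$ and $x_2\in\mathcal{S}_{j',\nu'}$ for some cells, not necessarily the intended ones. The second line of (\ref{eq:sep}) gives $\omega^j\le\|x_2-Ax_1\|=\|Bu_1+w_1\|$. So $\|x_1\|$ is at most a constant times $L+\mathcal{W}$, and the same then holds for $\|x_\tau\|$.
\end{pf}

\subsection{Proof of Theorem \ref{thm:stab}}
Let $z=4C$ and $\Gamma\ge18C^2z^2$. Define
\[
V(x,L)=\begin{cases}L,&\|x\|\le L,\\ 2\Gamma\max(z^2L,\ \|x\|^2/L),&\|x\|>L.\end{cases}
\]
Write $V=V(x_0,L)$ and $V'=V(x_\tau,L')$. We claim that for some constant $C'$,
\begin{equation}\label{eq:iss}
V'\le V/\omega+C'(1+\mathcal{W})^2 .
\end{equation}
Since $L'\ge1$, this holds whenever $L'$ and $\|x_\tau\|$ are at most a constant times $1+\mathcal{W}$. By Lemma~\ref{lem:block}, that covers a pass with $L=1$ or $\mathcal{W}>L/4$. It also covers a failure with $\mathcal{W}\ge\max(\|x_0\|,L)/4$. Two cases remain.

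Suppose the block passes, with $L>1$ and $\mathcal{W}\le L/4$. Then $L'=L/\omega$. If $\|x_0\|\le L$, part 2) gives $V'=V/\omega$. Otherwise part 3) gives $\|x_\tau\|\le zL'$, so $V'\le2\Gamma z^2L'\le V/\omega$.

Suppose the block fails, with $\mathcal{W}<\max(\|x_0\|,L)/4$. Then $\|x_0\|>L$ by part 2), and $\|x_\tau\|\le3C\|x_0\|$ by part 1). If $\|x_\tau\|\le L'$, then $V'=\Gamma L\le V/2$. Otherwise
\[
V'\le2\Gamma z^2\|x_\tau\|^2/L'\le18C^2z^2\|x_0\|^2/L\le V/2 .
\]
This proves (\ref{eq:iss}).

By Minkowski's inequality, every moment of $V$ is bounded uniformly over the blocks. Since $V\ge\max(\|x_0\|,L)$, part 1) of Lemma~\ref{lem:block} completes the proof.\hfill$\square$

\section{Conclusion}
For fully observed plants with full-rank Gaussian noise, one fixed finite partition of the state space supports LQG control within $O(G(m,\kappa))$ bits of the directed information bound. For even $m$ and $\kappa\ge m^{c_3}$, no memoryless sensor has a smaller worst-case overhead, up to a constant factor. When $\kappa$ is a large fixed power of $m$, the overhead is of order $\sqrt{m\log m}$. For fixed even $m$ it grows like $\log\log\kappa$, whereas the filter-based sensor of \cite{source} has an overhead that does not depend on $\kappa$.

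These are existence results. The constant $c_1$ is large and was not optimized, one of the codebooks is random, the cells are far from convex, and the controller stores a real vector and an unbounded level. We have not determined the leading constant, nor whether the converse extends to bounded $\kappa$. Efficiently computable partitions and noisy observations are natural next problems.

\end{document}
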